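\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\title{WidthAPT: Exact Minimax Budgets and Optimal Adaptation for the Fixed-Budget Thresholding Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the budget that the Thresholding Linear Bandit (TLB) problem requires on an arbitrary finite arm set in $\R^d$ with Gaussian noise. Suppose that the threshold is zero or that the model has an intercept. For precision $\epsilon$ and any fixed error probability, the minimax budget is $(1+o(1))w^2/\epsilon^2$, where $w$ is the Gaussian width of the arms under the best design and $o(1)\to0$ as $d\to\infty$, uniformly over arm sets. More generally, at every error probability below $1/8$, no adaptive algorithm improves on least squares with a fixed design, even in the leading constant. For an arbitrary threshold we determine the minimax budget up to universal constants. We also determine the price of adapting to the instance. Our algorithm, WidthAPT, has no tuning parameter and needs $O(\log d)$ times the budget of an oracle that knows the gaps. We construct arm sets on which every algorithm needs this factor. The construction also shows that the Gaussian-width benchmark for linear best-arm identification cannot be attained up to a constant.
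\end{abstract}

\section{Introduction}

In a pure-exploration Multi-Armed Bandit (MAB) problem, a learner spends noisy samples to answer a question about the means of $K$ arms. In the Thresholding Bandit Problem (TBP), the question is which means lie above a given level. The Thresholding Linear Bandit (TLB) problem adds the assumption that the means are a linear function of known features in $\R^d$, so that one pull carries information about many arms.

\citet{wu} studied TLB with a fixed budget. Their bound for LinearAPT becomes informative once the budget is of order $dH\log T$, where $H$ is the sum of the inverse squared gaps. They left two questions about optimality open: what the fixed-budget lower bound is, and whether it can be obtained from the fixed-confidence one.

We answer these questions at finite budgets. The fixed-confidence bound does transfer, but it can be too small by a factor of order $d$. It measures the cost of classifying the hardest single arm, whereas the learner must classify all arms at once. The cost of doing so is a Gaussian width. For best-arm identification, adaptive algorithms can beat the Gaussian width by a polynomial factor \citep{maiti}. We show that for thresholding they cannot beat it at all to first order.

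The contributions of this paper are the following.
\begin{itemize}
\item We prove a lower bound with leading constant $1$ for every arm set and every adaptive algorithm (Theorem~\ref{thm:lower}). It gives the exact first-order minimax budget when the threshold is zero or the model has an intercept, and the minimax budget up to constants for every threshold (Theorem~\ref{thm:minimax}).
\item We give an algorithm, WidthAPT, whose budget on every instance is within a factor $O(\log d)$ of that of an oracle design (Theorem~\ref{thm:alg}). This factor does not depend on the gaps or on $K$.
\item We prove that the factor $\log d$ is necessary (Theorem~\ref{thm:price}), both for thresholding and for best-arm identification.
\end{itemize}

\section{Related Works}

Table~\ref{tab:landscape} places our minimax result among the closest earlier ones.

\subsection{Unstructured Thresholding Bandit Problems}
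\citet{chen} treat the fixed-confidence problem, and \citet{locatelli} introduce APT for the fixed-budget problem. \citet{cheshire} show that the minimax simple regret has order $\sqrt{K\log K/T}$, which corresponds to a budget of order $K\log K/\epsilon^2$. \citet{degenne23} studies error exponents as $T\to\infty$ on a fixed instance. That limit does not reveal the budget at which the error probability first becomes small.

\subsection{Structured Thresholding Bandit Problems}
\citet{lejeune} extend APT to graphs, and \citet{wu} extend it to linear models. For fixed-confidence TLB, \citet{degenne20} and \citet{rivera} obtain optimal bounds as the error probability tends to zero. The reduction of \citet{fc2fb} from fixed confidence to fixed budget loses a factor logarithmic in the budget.

The closest work concerns linear best-arm identification. Building on \citet{fiez}, \citet{peace} introduce Gaussian-width designs. They prove a lower bound for a non-interactive oracle and match it up to a logarithmic number of phases. Our complexities $\gamma$ and $\rho$ are the thresholding versions of theirs. \citet{maiti} show that $(w^2+d\log(1/\delta))/\epsilon^2$ is the minimax order among \emph{non-adaptive} best-arm algorithms, that $w^2=\Omega(d\log d)$, and that adaptivity can gain a polynomial factor. The fixed-design upper bound in Theorem~\ref{thm:minimax} is the standard argument of these papers with the constant tracked. The new part is the lower bound for adaptive algorithms.

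\subsection{Level Set Estimation}
\citet{gotovos} estimate level sets under a Gaussian process model. \citet{mason} give a design-based fixed-confidence algorithm, MELK. In the linear case its bound exceeds the known lower bound by a factor logarithmic in $K$ and a factor logarithmic in the smallest gap.

\begin{table}[t]
\centering
\def\arraystretch{1.4}
\begin{tabular}{l||c|c}
Problem & Minimax budget & Algorithms covered\\
\hline\hline
Unstructured thresholding \citep{cheshire} & $\Theta(K\log K/\epsilon^2)$ & all\\ \hline
Linear best arm \citep{maiti} & $\Theta(w^2/\epsilon^2)$ & non-adaptive\\ \hline
Linear thresholding (this paper) & $(1+o(1))w^2/\epsilon^2$ & all
\end{tabular}
\caption{Minimax budgets at a fixed error probability. The last row assumes a zero threshold or an intercept.}
\label{tab:landscape}
\end{table}

\section{Problem Definition}

Table~\ref{tab:notation} collects the notation. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

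\begin{table}[htbp]
\centering
\begin{tabular}{rl}
\toprule
$K,\ d,\ T$ & Number of arms, dimension, budget\\
$x_i,\ \theta,\ \mu_i$ & Arm vector, parameter, mean $x_i^\top\theta$\\
$\tau,\ \epsilon,\ \Delta_i$ & Threshold, precision, gap $|\mu_i-\tau|+\epsilon$\\
$u_V$ & Gaussian vector with law $\mathcal N(0,V^{-1})$\\
$|u|_a,\ \sigma_a(V)$ & $\max_i a_i|x_i^\top u|$ and $\max_i a_i\|x_i\|_{V^{-1}}$\\
$W(a),\ R(a),\ N_\delta(a)$ & Design costs in \eqref{eq:costs}\\
$\gamma(\theta),\ \rho(\theta),\ N_\delta(\theta)$ & The same costs at $a_i=1/\Delta_i$\\
$w$ & Gaussian width of the arm set, $\sqrt{W(\one)}$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Linear Bandit}

The arms $x_1,\dots,x_K$ are known nonzero vectors that span $\R^d$, with $d\ge2$. A pull of arm $i$ returns $\mu_i=x_i^\top\theta$ plus independent noise, where $\theta\in\R^d$ is unknown. The noise is $\mathcal N(0,1)$, except in Theorem~\ref{thm:alg}, which allows any centered $1$-sub-Gaussian noise. Algorithms may be adaptive and randomized.

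A \emph{design of mass $n$} is a positive definite matrix $V=\sum_i\lambda_ix_ix_i^\top$ with real weights $\lambda_i\ge0$ and $\sum_i\lambda_i\le n$. Write $u_V\sim\mathcal N(0,V^{-1})$. This is the law of the least-squares error when the pulls are fixed in advance and have Gram matrix $V$. For $a\in[0,\infty)^K$, put $|u|_a=\max_ia_i|x_i^\top u|$ and $\sigma_a(V)=\max_ia_i\|x_i\|_{V^{-1}}$, and define
\begin{equation}\label{eq:costs}
\begin{gathered}
W(a)=\inf_{V\text{ of mass }1}(\E|u_V|_a)^2,\qquad R(a)=\inf_{V\text{ of mass }1}\sigma_a(V)^2,\\
N_\delta(a)=\inf\{n:\ \PP(|u_V|_a>1)\le\delta\text{ for some design $V$ of mass }n\}.
\end{gathered}
\end{equation}
These costs are nondecreasing in $a$ and homogeneous of degree $2$. Elementary Gaussian bounds give
\begin{equation}\label{eq:WR}
\tfrac2\pi R(a)\le W(a)\le\min\{d,\,2\log(2K)\}\,R(a).
\end{equation}
If all $a_i>0$, the infima defining $W$ and $R$ are attained, because both objectives diverge near singular matrices. We write $a\one_S$ for the vector $a$ with its entries outside $S$ set to zero.

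\subsection{Thresholding Bandit}

A threshold $\tau\in\R$ and a precision $\epsilon\ge0$ are given. After at most $T\ge1$ pulls, the learner outputs a set of arms. As in \citet{wu}, the loss $\mathcal L(T)$ is $1$ if this set omits an arm with $\mu_i\ge\tau+\epsilon$ or contains an arm with $\mu_i<\tau-\epsilon$, and it is $0$ otherwise. The \emph{minimax budget} $T^*(\delta)$ is the least $T$ for which some algorithm has $\E_\theta[\mathcal L(T)]\le\delta$ for all $\theta\in\R^d$.

Let $\Delta_i=\Delta_i(\theta)=|\mu_i-\tau|+\epsilon$. When all gaps are positive, define
$$
\gamma(\theta)=W(1/\Delta),\qquad \rho(\theta)=R(1/\Delta),\qquad N_\delta(\theta)=N_\delta(1/\Delta).
$$
We call $N_\delta(\theta)$ the \emph{oracle budget}. It is the mass that a designer who knows the gaps needs in order to estimate every mean to within its gap. For $\epsilon=0$, the quantity $2\rho(\theta)$ is the fixed-confidence characteristic time. Taking $\lambda_i\propto\Delta_i^{-2}$ shows that $\rho(\theta)\le H=\sum_i\Delta_i^{-2}$. Finally, $w=\sqrt{W(\one)}$ is the \emph{Gaussian width} of the arm set.

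\section{Algorithm}

\begin{algorithm}[t]
\begin{algorithmic}
\Require budget $T$, threshold $\tau$, precision $\epsilon$
\State $B\gets4\lceil\log_2(2d^3)\rceil$, \quad $n\gets\lfloor T/B\rfloor$
\State $a_i\gets1/\|x_i\|_{G^{-1}}$ for all $i$, with $G$ from Lemma~\ref{lem:design}
\For{each of $B$ batches}
\State Let $V_W$ and $V_R$ be designs of mass $1$ that attain $W(a)$ and $R(a)$
\State Make at most $n$ pulls with Gram matrix $\succeq\frac n{16}(V_W+V_R)$, using Lemma~\ref{lem:design}
\State $\hat\theta\gets$ least-squares estimate from this batch, \quad $I_i\gets a_i(|x_i^\top\hat\theta-\tau|+\epsilon)$
\State $\zeta\gets$ least number for which $S=\{i:I_i\le\zeta\}$ has $W(a\one_S)\ge\frac{W(a)}{64}$ and $R(a\one_S)\ge\frac{R(a)}{64}$
\If{$\min_iI_i\ge\zeta/4$}
\State Record the vote $\{i:x_i^\top\hat\theta\ge\tau\}$
\Else
\State $a_i\gets2a_i$ for every $i$ with $I_i<\zeta$
\EndIf
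\EndFor
\State \Return the arms that belong to more than half of the recorded votes
\end{algorithmic}
\caption{WidthAPT}
\label{alg}
\end{algorithm}

\subsection{WidthAPT}

APT tries to equalize, across arms, the product of an arm's precision and its estimated gap. WidthAPT (Algorithm~\ref{alg}) does the same with designs. It keeps a weight $a_i$ that specifies the relative precision wanted for arm $i$, and it samples from designs that are optimal for these weights. The level $\zeta$ is the point at which the arms of low index account for a fixed fraction of both design costs. If no index is far below $\zeta$, the batch casts a vote. Otherwise the algorithm doubles the weights below $\zeta$.

Doubling the weights of a cheap set of violated constraints is an idea of \citet{clarkson}. Cutting a sorted list of arms according to its Gaussian width comes from the fixed-budget algorithm of \citet{peace}.

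\subsection{Theoretical Bound}

The first two lemmas collect known tools.

\begin{lemma}[\citealp{blm,anderson,vershynin}]\label{lem:gauss}
Let $u$ be a centered Gaussian vector and $f(u)=\sup_j(z_j^\top u+b_j)<\infty$, where $\operatorname{Var}(z_j^\top u)\le s^2$ for all $j$.
\begin{enumerate}
\item[(i)] $\E e^{t(f-\E f)}\le e^{t^2s^2/2}$ for all real $t$.
\item[(ii)] If $\PP(f>r)\le q\le1/2$, then $\PP(f>r+ts)\le qe^{-t^2/2}$ for all $t\ge0$.
\item[(iii)] If $V'\succeq V$, then $|u_{V'}|_a$ is stochastically at most $|u_V|_a$.
\item[(iv)] The expected maximum of $k$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $r$ is at least $cr\sqrt{\log k}$.
\item[(v)] For a fixed list of pulls with Gram matrix $V\succ0$ and independent centered $1$-sub-Gaussian noise, least squares satisfies $|\hat\theta-\theta|_a\le C(\E|u_V|_a+t\sigma_a(V))$ with probability at least $1-2e^{-t^2}$.
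\end{enumerate}
\end{lemma}
\begin{proof}
These are Gaussian concentration, Gaussian isoperimetry, Anderson's inequality, Sudakov's minoration, and the tail form of Talagrand's comparison theorem. Part (ii) also uses $\bar\Phi(y+t)\le\bar\Phi(y)e^{-t^2/2}$ for $y,t\ge0$, where $\bar\Phi$ is the standard normal tail.
\end{proof}

\begin{lemma}[\citealp{kw,bss}]\label{lem:design}
There is a design $G$ of mass $1$ with $\|x_i\|_{G^{-1}}^2\le d$ for all $i$. For every design $V$ of mass $n$, there is a list of at most $(n^{1/3}+Cd^{1/3})^3$ pulls whose Gram matrix is $\succeq V$.
\end{lemma}
\begin{proof}
The first claim is the Kiefer--Wolfowitz theorem. For the second, put $v_i=\sqrt{\lambda_i}\,(x_i,1)\in\R^{d+1}$. For $\eta\in(0,1]$, \citet{bss} give weights $s_i\ge0$, at most $Cd/\eta^2$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum s_iv_iv_i^\top\preceq(1+\eta)\sum v_iv_i^\top$. The last diagonal entry shows that $\sum s_i\lambda_i\le(1+\eta)n$. Pull arm $i$ exactly $\lceil s_i\lambda_i\rceil$ times, with $\eta=\min\{1,(d/n)^{1/3}\}$.
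\end{proof}

The next lemma relates the design costs. Part (iii) is a form, for a basis, of the bound $w^2=\Omega(d\log d)$ of \citet{maiti}.

\begin{lemma}\label{lem:costs}
\begin{enumerate}
\item[(i)] $W^{1/3}$ and $R^{1/3}$ are subadditive, and $N_\delta(a)^{1/3}\le W(a)^{1/3}+(2R(a)\log\frac1\delta)^{1/3}$.
\item[(ii)] For $\delta\le1/8$, $N_\delta(a)\ge c\,(W(a)+R(a)\log\frac1\delta)$.
\item[(iii)] Some set $S$ of $d$ linearly independent arms has $R(\one_S)\ge d/e$ and $W(\one_S)\ge cd\log d$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:costs}.
\end{proof}

Our lower bound rests on the following lemma. It compares a random design with its mean, and it allows penalties $\beta_i$ that depend arbitrarily on the design. Only the expectation of each separate penalty enters, although the largest penalty may be much greater.

\begin{lemma}\label{lem:avg}
Fix $z_1,\dots,z_K\in\R^d$. Let $(V,\beta)$ be a random pair, where $V$ lies in a compact set of positive definite matrices, $\beta\in[0,\infty)^K$, and $\E\beta_i\le b$ for every $i$. Given $(V,\beta)$, let $u\sim\mathcal N(0,V^{-1})$. Then for every convex nondecreasing $\varphi$,
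$$
\E\,\varphi\Big(\max_i\big(|z_i^\top u|-\beta_i\big)\Big)\ \ge\ \E\,\varphi\Big(\max_i|z_i^\top u_{\E V}|-b\Big).
$$
\end{lemma}
\begin{proof}
Change coordinates so that $\E V=I$, and write $u=V^{-1/2}g$ with $g\sim\mathcal N(0,I)$ independent of $(V,\beta)$. Since $t^{-1/2}\ge(3-t)/2$ for $t>0$, the symmetric matrix $A=\E V^{-1/2}$ satisfies $A\succeq I$. For fixed $g$, the integrand on the left is convex in $(V^{-1/2},\beta)$. By Jensen's inequality, the left side is at least $\E\varphi(\max_i|z_i^\top Ag|-b)$. All eigenvalues of $A$ are at least $1$, so $A^2\succeq I$ and $Ag$ has the law of $g$ plus an independent centered Gaussian vector. A second use of Jensen's inequality removes this vector.
\end{proof}

We can now state the main results.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any $\theta_0$ with positive gaps and any algorithm with budget $T$. Let $\delta\le1/8$ and $\Lambda\ge1$.
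\begin{enumerate}
\item[(a)] If $\E_\theta[\mathcal L(T)]\le\delta$ for all $\theta$, then $T^{1/3}\ge N_\delta(\theta_0)^{1/3}-4\rho(\theta_0)^{1/3}$.
\item[(b)] If $\E_\theta[\mathcal L(T)]\le1-e^{-\Lambda}$ for all $\theta$, then $T^{1/3}\ge\gamma(\theta_0)^{1/3}-4(\Lambda\rho(\theta_0))^{1/3}$.
\item[(c)] If $\E_\theta[\mathcal L(T)]\le\delta$ for all $\theta$ with $|x_i^\top(\theta-\theta_0)|\le6\Delta_i(\theta_0)$ for every $i$, then $T\ge c\,(\gamma(\theta_0)+\rho(\theta_0)\log\frac1\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Minimax budget]\label{thm:minimax}
Let $0<\epsilon\le1$, and let the arm set be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that some $\theta_0$ has $x_i^\top\theta_0=\tau$ for all $i$, as happens when $\tau=0$ or when the model has an intercept. Then for all $\delta\le1/8$,
$$
\left|\frac{T^*(\delta)}{N_\delta(\one)/\epsilon^2}-1\right|\le\frac C{\log^{1/3}(d/\delta)}.
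$$
Moreover, for all $\delta\in(0,1)$,
$$
\left|\big(\epsilon^2T^*(\delta)\big)^{1/3}-w^{2/3}\right|\le C\Big(d\log\frac1{\delta(1-\delta)}\Big)^{1/3}.
$$
In particular, for each fixed $\delta\in(0,1)$, $T^*(\delta)=(1+o(1))\,w^2/\epsilon^2$ as $d\to\infty$, uniformly over arm sets.
\item[(b)] For every $\tau\in\R$ and $\delta\le1/8$, the budget $T^*(\delta)$ is within universal constant factors of
$$
\sup_\theta\gamma(\theta)+\frac{d\log(1/\delta)}{\epsilon^2}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\begin{theorem}[WidthAPT]\label{thm:alg}
Let the noise be $1$-sub-Gaussian, and let $\theta$ have positive gaps. If $T\ge C(\gamma(\theta)+d)\log d$, then WidthAPT satisfies
$$
\E_\theta[\mathcal L(T)]\le\exp\big(-cT/\rho(\theta)\big).
$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\begin{theorem}[The factor $\log d$ is necessary]\label{thm:price}
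Let $\tau=1$ and $\epsilon=0$. For infinitely many $d$, and for every $\gamma_0$ that is large enough in terms of $d$, there are an arm set in $\R^d$ and a finite set $\Theta\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] Every $\theta\in\Theta$ has positive gaps, exactly one arm above the threshold, and $\gamma(\theta)\le\gamma_0$.
\item[(b)] Every algorithm with budget $T\le c\gamma_0\log d$ has $\E_\theta[\mathcal L(T)]\ge3/4$ for some $\theta\in\Theta$, even if it knows $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

\subsection{Analysis}

Theorem~\ref{thm:minimax}(a) describes a sharp transition. In high dimension, a budget slightly above $w^2/\epsilon^2$ lets a fixed design succeed with probability near $1$ on every instance. With a budget slightly below it, every adaptive algorithm fails with probability near $1$ on some instance. The quantity $N_\delta(\one)/\epsilon^2$ is the cost of estimating all means to within $\epsilon$ without adaptivity. In the worst case, classifying the means adaptively therefore costs as much as estimating them non-adaptively.

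Table~\ref{tab:bounds} compares the instance-dependent bounds. By Lemma~\ref{lem:costs}, the oracle budget has order $\gamma+\rho\log(1/\delta)$, and least squares also needs $d$ pulls. Theorems~\ref{thm:alg} and~\ref{thm:price} thus show that, in the worst case over arm sets, not knowing the gaps costs a factor $\Theta(\log d)$. This factor multiplies only $\gamma+d$. Since $\rho\le H$, the factor $1/d$ in the exponent of \citet{wu} is not a necessary cost of adaptivity.

Theorem~\ref{thm:price} also applies to best-arm identification. In its instances, the arm $i^*$ above the threshold is the best arm, and $\mu_{i^*}-\mu_i=\Delta_{i^*}+\Delta_i$. Hence $|(x_{i^*}-x_i)^\top u|/(\mu_{i^*}-\mu_i)\le|u|_{1/\Delta}$, and the complexities $\gamma^*$ and $\rho^*$ of \citet{peace} are $O(\gamma_0)$. Consider a fixed-confidence algorithm with error at most $1/4$ and expected sample size at most $T/4$ on $\Theta$. Stopped at time $T$, it succeeds with probability at least $1/2$. Its expected sample size is therefore $\Omega(\gamma_0\log d)$ on some instance, so no algorithm attains $O(\gamma^*+\rho^*\log(1/\delta))$ in general.

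WidthAPT uses $O(\log d)$ batches. Each batch solves $O(\log K)$ design problems, since $\zeta$ can be found by bisection, and our analysis assumes exact solutions. These problems are convex: Lemma~\ref{lem:avg} with $\beta=0$ shows that the Gaussian width is a convex function of the design. \citet{peace} proved convexity for combinatorial bandits and conjectured it in general.

\begin{table}[t]
\centering
\def\arraystretch{1.4}
\begin{tabular}{l|c}
Result & Order of the budget for error probability $\delta$\\ \hline
LinearAPT \citep{wu}, $\|x_i\|\le L$ & $H\big(d\log\frac{1+TL^2}\delta+\|\theta\|^2\big)$\\ \hline
MELK \citep{mason}, bounded means & $\rho\,\log\frac1{\Delta_{\min}}\,\log\frac K\delta$\\ \hline
WidthAPT (Theorem~\ref{thm:alg}) & $(\gamma+d)\log d+\rho\log\frac1\delta$\\ \hline
Lower bound near every instance (Theorem~\ref{thm:lower}) & $\gamma+\rho\log\frac1\delta$\\ \hline
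Lower bound on some arm sets (Theorem~\ref{thm:price}) & $\gamma\log d$
\end{tabular}
\caption{Instance-dependent bounds. The MELK bound is for fixed confidence and omits doubly logarithmic factors.}
\label{tab:bounds}
\end{table}

\section{Examples}

Take $\tau=0$, fix $\delta$, and let $d\to\infty$. Since the width is convex in the design, an optimal design may be averaged over the symmetries of the arm set.

\paragraph{Hypercube} For the arms $\{-1,1\}^d$, the design $V=I$ is optimal, and $w=\E\|u_I\|_1=d\sqrt{2/\pi}$. Hence
$$
T^*(\delta)=(1+o(1))\,\frac{2d^2}{\pi\epsilon^2}.
$$
Every instance has $\rho(\theta)\le d/\epsilon^2$, so the bound $\rho\log(1/\delta)$ inherited from fixed confidence is too small by a factor of order $d$.

\paragraph{Sparse Arms} For the vectors in $\{-1,0,1\}^d$ with exactly $k=o(d)$ nonzero entries, the design $V=(k/d)I$ is optimal. The $k$ largest absolute values among $d$ independent standard Gaussians have expected sum $(1+o(1))k\sqrt{2\log(d/k)}$. Hence
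$$
T^*(\delta)=(1+o(1))\,\frac{2kd\log(d/k)}{\epsilon^2}.
$$
For $k=1$, the order agrees with that of \citet{cheshire}.

\section{Conclusion}

The Gaussian width determines the minimax budget of TLB on every arm set, and adapting to the gaps costs a factor $\Theta(\log d)$ in the worst case.

Some questions remain. The leading constant is established only for Gaussian noise and for thresholds that all arms can attain simultaneously, and we do not know whether the second-order term is tight. The neighborhood in Theorem~\ref{thm:lower}(c) may contain instances harder than $\theta_0$, so that bound is local minimax and is not a statement about $\theta_0$ alone. Finally, the arm sets in Theorem~\ref{thm:price} are very large. It would be useful to know whether the factor $\log d$ persists when $K$ is polynomial in $d$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

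\begin{proof}
Gaussian priors are a standard tool for adaptive regression, because the posterior remains Gaussian; see, for example, \citet{khamaru}. The additional difficulty here is that a learner can neglect arms whose estimated means are far from the threshold. Lemma~\ref{lem:avg} controls what it gains by doing so. All gaps and complexities in this proof are those of $\theta_0$. Put $z_i=x_i/\Delta_i$ and $|u|=\max_i|z_i^\top u|$.

\medskip\noindent\textbf{Step 1: The posterior loss}\quad
Let $V_0$ be a design of mass $T_0$, let $s=\max_i\|z_i\|_{V_0^{-1}}$, and draw $\theta\sim\mathcal N(\theta_0,V_0^{-1})$. Let $\cH$ be the whole history, including the algorithm's internal randomness. Given $\cH$,
$$
\theta=\theta_0+m+u,\qquad u\sim\mathcal N(0,V^{-1}),
$$
where $m=\E[\theta-\theta_0\mid\cH]$ and $V$ is $V_0$ plus the Gram matrix of the pulls. Thus $V\succeq V_0$ is a design of mass $T+T_0$. Put $\beta_i=|z_i^\top m|$. Conditional Jensen gives
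\begin{equation}\label{eq:beta}
\E\beta_i^2\le s^2,\qquad \E e^{t\beta_i}\le2e^{t^2s^2/2}\quad(t\ge0).
\end{equation}
Let $o_i=1$ if arm $i$ is in the output and $o_i=-1$ otherwise, and define
$$
F^+(u)=\max_i(-o_iz_i^\top u-\beta_i),\qquad F(u)=\max\{F^+(u),F^+(-u)\}=\max_i(|z_i^\top u|-\beta_i).
$$
If $F^+(u)>1$, then for a maximizing $i$,
$$
o_i(x_i^\top\theta-\tau)\le|x_i^\top\theta_0-\tau|+\Delta_i(\beta_i+o_iz_i^\top u)<|x_i^\top\theta_0-\tau|-\Delta_i=-\epsilon,
$$
so the loss is $1$. By the symmetry of $u$, the posterior expected loss $p(\cH)$ satisfies
\begin{equation}\label{eq:post}
p(\cH)\ge\PP(F^+>1\mid\cH)\ge\tfrac12\PP(F>1\mid\cH).
\end{equation}
Given $\cH$, Lemma~\ref{lem:gauss}(i) and (ii) apply to $F^+$ and $F$ with parameter $s$. For any event $\cG$ determined by $\cH$, Lemma~\ref{lem:avg} applies under $\PP(\cdot\mid\cG)$, and $\bar V=\E[V\mid\cG]$ is a design of mass $T+T_0$.

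\medskip\noindent\textbf{Step 2: Small loss}\quad
Suppose that $\E p(\cH)\le\delta\le1/8$. The event $\cG=\{p(\cH)\le2\delta\}$ has probability at least $1/2$, so $\E[\beta_i\mid\cG]\le\sqrt2\,s$ by \eqref{eq:beta}. On $\cG$, \eqref{eq:post} gives $\PP(F>1\mid\cH)\le4\delta\le1/2$. By Lemma~\ref{lem:gauss}(ii),
$$
\E[(F-1)_+\mid\cH]\le4\delta s\int_0^\infty e^{-t^2/2}\,dt\le6\delta s\quad\text{on }\cG.
$$
Lemma~\ref{lem:avg} with $\varphi(y)=(y-1)_+$ now gives
$$
6\delta s\ge\E\big(|u_{\bar V}|-\sqrt2\,s-1\big)_+\ge6s\,\PP(|u_{\bar V}|>1+8s).
$$
The design $(1+8s)^2\bar V$ is therefore feasible in the definition of $N_\delta$, and
\begin{equation}\label{eq:small}
N_\delta(\theta_0)\le(T+T_0)(1+8s)^2.
\end{equation}

\medskip\noindent\textbf{Step 3: Loss bounded away from one}\quad
Suppose instead that $\E p(\cH)\le1-q$, where $q=e^{-\Lambda}$. The event $\cG=\{1-p(\cH)\ge q/2\}$ has probability at least $q/2$. Jensen's inequality and \eqref{eq:beta} give $\exp(t\,\E[\beta_i\mid\cG])\le(4/q)e^{t^2s^2/2}$. Optimizing $t$ yields $\E[\beta_i\mid\cG]\le s\sqrt{2\log(4/q)}$.

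On $\cG$ we have $\PP(F^+\le1\mid\cH)\ge q/2$, so Lemma~\ref{lem:gauss}(i) gives $\E[F^+\mid\cH]\le1+s\sqrt{2\log(2/q)}$. Given $\cH$, the variable $F$ is the maximum of two $s$-sub-Gaussian variables with the same mean. Hence $\E[F\mid\cH]\le\E[F^+\mid\cH]+s\sqrt{2\log2}$. Lemma~\ref{lem:avg} with $\varphi(y)=y$ gives
$$
\E|u_{\bar V}|\le1+s\Big(\sqrt{2\log(2/q)}+\sqrt{2\log2}+\sqrt{2\log(4/q)}\Big)\le1+8s\sqrt\Lambda.
$$
Therefore
\begin{equation}\label{eq:large}
\gamma\le(T+T_0)(1+8s\sqrt\Lambda)^2.
\end{equation}

\medskip\noindent\textbf{Step 4: Parts (a) and (b)}\quad
Let $V_W$ and $V_R$ be designs of mass $1$ that attain $\gamma$ and $\rho$. Take $V_0=T_0V_R$, so that $s^2=\rho/T_0$. For $k>0$, the choice $T_0=T^{2/3}k^{1/3}$ gives
$$
(T+T_0)\big(1+\sqrt{k/T_0}\big)^2=(T^{1/3}+k^{1/3})^3.
$$
Part (a) follows from \eqref{eq:small} with $k=64\rho$. Part (b) follows from \eqref{eq:large} with $k=64\Lambda\rho$.

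\medskip\noindent\textbf{Step 5: Part (c)}\quad
We first use the usual change of measure. Let $V$ be the expected Gram matrix under $\theta_0$ plus any design of mass $t>0$. Choose $i$ to maximize $\sigma^2=\|z_i\|^2_{V^{-1}}$, so that $\sigma^2\ge\rho/(T+t)$. Choose $o\in\{-1,1\}$ with $\PP_{\theta_0}(o_i=o)\ge1/2$, and put $\theta'=\theta_0-2oV^{-1}z_i/\sigma^2$.

Cauchy--Schwarz gives $|\theta'-\theta_0|\le2$. Also $o(x_i^\top\theta'-\tau)<-\epsilon$, so $\PP_{\theta'}(o_i=o)\le\delta$. By the chain rule and data processing for the Kullback--Leibler divergence,
$$
\tfrac12\log\tfrac1{4\delta}\le\mathrm{KL}(\PP_{\theta_0},\PP_{\theta'})\le\tfrac12\|\theta'-\theta_0\|_V^2=2/\sigma^2\le2(T+t)/\rho.
$$
Letting $t\to0$ gives $T\ge\frac\rho{12}\log\frac1\delta$. This proves (c) when $\gamma\le C\rho$.

When $\gamma>C\rho$, take $V_0=\frac\gamma8(V_W+V_R)$. Then $T_0=\gamma/4$, $s^2\le8\rho/\gamma$, and $\E|\theta-\theta_0|\le\sqrt8$. By Markov's inequality, the probability of success under the prior is at least $\frac78(1-\sqrt8/6)>1/e$. For $C$ large enough, \eqref{eq:large} with $\Lambda=1$ gives $\gamma\le2(T+\gamma/4)$. Hence $T\ge\gamma/4$.
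\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
\textbf{Step 1: Part (a)}\quad
At $\theta_0$ every gap equals $\epsilon$. Thus $N_\delta(\theta_0)=N_\delta(\one)/\epsilon^2$, $\gamma(\theta_0)=w^2/\epsilon^2$, and $\rho(\theta_0)\le d/\epsilon^2$. For any $\theta$, if least squares estimates every mean to within $\epsilon$, then the set $\{i:x_i^\top\hat\theta\ge\tau\}$ has zero loss. Lemmas~\ref{lem:gauss}(iii) and~\ref{lem:design} therefore give
\begin{equation}\label{eq:upper}
T^*(\delta)^{1/3}\le N_\delta(\theta_0)^{1/3}+Cd^{1/3}.
\end{equation}
Combining this with Theorem~\ref{thm:lower}(a) and $\epsilon\le1$, we obtain, for $\delta\le1/8$,
$$
\big|T^*(\delta)^{1/3}-N_\delta(\theta_0)^{1/3}\big|\le C(d/\epsilon^2)^{1/3}.
$$
Lemma~\ref{lem:costs}(ii) and (iii) give $N_\delta(\theta_0)\ge cd\log(d/\delta)/\epsilon^2$, and the first claim follows. The second claim follows from \eqref{eq:upper}, Lemma~\ref{lem:costs}(i), and Theorem~\ref{thm:lower}(b) with $\Lambda=\log\frac1{\delta(1-\delta)}\ge1$. The last claim follows from the second because $w^2\ge cd\log d$.

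\medskip\noindent\textbf{Step 2: The lower bound in part (b)}\quad
Put $\Gamma=\sup_\theta\gamma(\theta)$. Some $\theta_0$ places the $d$ independent arms of Lemma~\ref{lem:costs}(iii) exactly at the threshold. It has $\rho(\theta_0)\ge d/(e\epsilon^2)$, and it shows that
\begin{equation}\label{eq:Gamma}
\Gamma\ge cd\log d/\epsilon^2.
\end{equation}
Apply Theorem~\ref{thm:lower}(c) at this $\theta_0$ and at parameters that nearly attain $\Gamma$.

\medskip\noindent\textbf{Step 3: An elimination scheme}\quad
Let $r_j=2^j\epsilon$ and $\bar r=\min\{|\tau|/8,\epsilon\sqrt d\}$. Let $J$ be the largest $j\ge0$ with $r_j\le\bar r$, or $J=0$ if there is none. Start with all arms active and run phases $j=J,J-1,\dots,0$.

In phase $j$, use fresh samples to estimate every mean in the active set $S_j$ to within $r_j$, with failure probability at most $2^{-j-1}\delta$. Classify and deactivate the arms whose estimates are more than $r_j$ from $\tau$. After phase $0$, classify the remaining arms by their estimates. By Lemmas~\ref{lem:design} and~\ref{lem:costs}(i), phase $j$ needs at most
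\begin{equation}\label{eq:phase}
C\,\frac{W(\one_{S_j})+d\log(2^{j+1}/\delta)}{r_j^2}+Cd
\end{equation}
pulls. With probability at least $1-\delta$ no phase fails, and then the loss is zero. We bound the cost on this event.

In the first phase, $r_J\ge\max\{\epsilon,\bar r/2\}$ and $W(\one)\le\min\{(|\tau|+\epsilon)^2\gamma(0),\,d^2\}$. For either value of $\bar r$, this gives $W(\one)/r_J^2\le C(\Gamma+d/\epsilon^2)\le C\Gamma$.

\medskip\noindent\textbf{Step 4: The later phases have geometric cost}\quad
For $j<J$, every active mean is within $4r_j\le|\tau|/4$ of $\tau$. Divide $[\tau-4r_j,\tau+4r_j]$ into $k=2^{j+2}$ intervals of length $2\epsilon$. Consider one of them, with midpoint $t$, and let $S$ be the set of arms whose means lie in it. Since $|\tau/t|\le4/3$, the arms of $S$ have gaps at most $3\epsilon$ under the parameter $(\tau/t)\theta$. Hence $W(\one_S)\le9\epsilon^2\Gamma$, and some design $V$ of mass $10\epsilon^2\Gamma$ has $\E|u_V|_{\one_S}\le1$.

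Add these $k$ designs and $kd\,G$. Under the sum, the maximum error over each interval has mean at most $1$ and is $k^{-1/2}$-sub-Gaussian. The maximum error over $S_j$ thus has mean at most $1+\sqrt{2\log k/k}\le2$. Therefore
$$
\frac{W(\one_{S_j})}{r_j^2}\le\frac{4k(10\epsilon^2\Gamma+d)}{4^j\epsilon^2}\le C2^{-j}\Gamma.
$$
Now sum \eqref{eq:phase} over $j$. Since $J\le\log_2d$, the terms $Cd$ are absorbed by \eqref{eq:Gamma}. The total is at most $C(\Gamma+d\log(1/\delta)/\epsilon^2)$. Stopping the scheme at this budget proves the upper bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
The assumption on $T$ gives $n\ge C'(\gamma+d)$, with $C'$ as large as we wish. In particular, Lemma~\ref{lem:design} implements each design of mass $n/8$ with at most $n$ pulls.

\medskip\noindent\textbf{Step 1: High probability bound}\quad
For a batch with weights $a$, put
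$$
\eta=|\hat\theta-\theta|_a,\qquad h^2=\max\{W(a)/\gamma,\ R(a)/\rho\}.
$$
Call the batch \emph{good} if $\eta\le h/168$, and \emph{bad} otherwise. Given the earlier batches, Lemma~\ref{lem:gauss}(iii) and (v) show that $\eta\le Ch(\sqrt{\gamma/n}+t\sqrt{\rho/n})$ with probability at least $1-2e^{-t^2}$. A batch is therefore bad with conditional probability at most $2e^{-cn/\rho}$. Let $b$ be the number of bad batches. By \eqref{eq:WR}, $n/\rho$ exceeds a large constant, so
$$
\PP(b\ge B/8)\le2^B\big(2e^{-cn/\rho}\big)^{B/8}\le e^{-c'T/\rho}.
$$
It remains to show that the loss is zero when $b<B/8$.

\medskip\noindent\textbf{Step 2: A good batch votes correctly or makes progress}\quad
We always have $|I_i-a_i\Delta_i|\le\eta$. On $S=\{i:I_i\le\zeta\}$, this gives $a_i\le(\zeta+\eta)/\Delta_i$. The definition of $\zeta$ then implies
$$
W(a)/64\le(\zeta+\eta)^2\gamma,\qquad R(a)/64\le(\zeta+\eta)^2\rho.
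$$
Hence $\zeta+\eta\ge h/8$, and a good batch has $\eta\le\zeta/20$.

If a good batch votes, then $a_i\Delta_i\ge\zeta/4-\eta\ge4\eta$ for all $i$, so $|x_i^\top(\hat\theta-\theta)|\le\Delta_i/4$. An arm with $|\mu_i-\tau|\ge\epsilon$ has $0<\Delta_i\le2|\mu_i-\tau|$. The vote therefore classifies every such arm correctly.

If a good batch updates the weights, put $m=\min_ia_i\Delta_i$. Then $m<\zeta/4+\eta\le0.3\zeta$, whereas every arm whose weight is not doubled has $a_i\Delta_i\ge0.95\zeta$. So the update doubles $m$.

\medskip\noindent\textbf{Step 3: A potential}\quad
Any update, good or bad, replaces $a$ by $a+a\one_{S'}$, where $S'=\{i:I_i<\zeta\}$. By the minimality of $\zeta$, either $W(a\one_{S'})<W(a)/64$ or $R(a\one_{S'})<R(a)/64$. By Lemma~\ref{lem:costs}(i), the corresponding cost grows by a factor at most $(1+1/4)^3<2$. The other cost grows by a factor at most $4$, and $m$ never decreases. Thus the potential
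$$
\Phi=W(a)R(a)/m^4
$$
is multiplied by at most $1/2$ in a good update and by at most $8$ in a bad one. Since $a_i\ge m/\Delta_i$, we always have $\Phi\ge\gamma\rho$.

Initially $\sigma_a(G)=1$, so $R(a)\le1$ and $W(a)\le d$. Every design $V$ of mass $1$ has $\tr(G^{-1}V)\le d$, and hence $V\preceq dG$. This gives $\rho\ge1/(dm^2)$ for the initial value of $m$. Since $\gamma\ge2\rho/\pi$, the initial potential is at most $2d^3\gamma\rho$.

\medskip\noindent\textbf{Step 4: Conclusion}\quad
By Step 3, the number of good updates is at most $\log_2(2d^3)+3b\le B/4+3b$. If $b<B/8$, then at least $3B/4-4b>b$ good batches vote. They form a strict majority of the votes, so the output has zero loss.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\begin{proof}
We hide a path in a binary tree of depth $n$. An oracle can measure all $n$ nodes of the path at once, but a learner must discover them in order. This is a form of pointer chasing \citep{nw}. Each pointer is hidden by a random labeling of a code, as in wiretap coding \citep{wyner}.

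Let $n$ be large, $m=4^n$, and $0<\kappa\le1/m$. \emph{Nodes} are binary strings of length less than $n$, and \emph{leaves} are binary strings of length $n$. For a leaf $\ell$ and a node $v$, let $h(\ell,v)$ be the length of $v$ minus the length of its longest common prefix with $\ell$. A vector has a block in $\R^m$ for each node and one last coordinate. Thus $d=(2^n-1)m+1\le8^n$.

\medskip\noindent\textbf{Step 1: A labeled code}\quad
By Hoeffding's inequality and greedy selection, there is a set $\cC\subset\{\pm m^{-1/2}\}^m$ of $M=\lceil e^{m/8}\rceil$ unit vectors with pairwise inner products at most $1/2$.

Consider the sets $\{y\in\cC:P(y)>0\}$, where $P$ is a polynomial of degree at most $2$. They form a class of VC dimension at most $\binom{m+2}2$, so Sauer's lemma bounds their number by $e^{Cm^3}$. A random labeling, Hoeffding's inequality and a union bound give a map $b:\cC\to\{0,1\}$ for which $\chi=(-1)^b$ satisfies
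\begin{equation}\label{eq:disc}
\Big|\sum_{y\in\cC:\,P(y)>0}\chi(y)\Big|\le D:=Cm^{3/2}\sqrt M\qquad\text{for every such }P.
\end{equation}

\medskip\noindent\textbf{Step 2: The instances}\quad
Let $\Theta$ consist of the vectors with $\theta_v\in\cC$ for every node $v$ and with last coordinate $1$. Start at the empty string $v_0$, and obtain $v_{j+1}$ by appending $b(\theta_{v_j})$ to $v_j$. This defines the \emph{true path} $v_0,\dots,v_{n-1}$ and the \emph{true leaf} $\ell^*=v_n$. There are three kinds of arm.
\begin{itemize}
\item \emph{Probes.} For each leaf $\ell$, take all vectors with last coordinate $0$ and blocks $x_v=\pm\kappa2^{-h(\ell,v)/2}y_v$. The signs and the vectors $y_v\in\cC\cup\{e_1,\dots,e_m\}$ are arbitrary.
\item \emph{Targets.} There is one for each $(y_0,\dots,y_{n-1})\in\cC^n$. Let $v'_j$ be the string $b(y_0)\cdots b(y_{j-1})$, and call $v'_n$ the leaf of the target. For $j<n$, block $v'_j$ equals $\kappa2^{-j}y_j$. The other blocks are zero, and the last coordinate is $1-\kappa(\sum_{j<n}2^{-j}-2^{-n-1})\in[0,1]$.
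\item One \emph{calibration arm}, with zero blocks and last coordinate $-1$.
\end{itemize}
These arms span $\R^d$. Every arm $x$ has a leaf $\ell(x)$ such that
\begin{equation}\label{eq:energy}
\|x_v\|^2\le\kappa^22^{-h(\ell(x),v)}\qquad\text{for all nodes }v.
\end{equation}

Fix $\theta\in\Theta$. Probes have mean at most $2^n\kappa\le1/2$, and the calibration arm has mean $-1$. A target has mean
$$
1+\kappa\Big(2^{-n-1}-\sum_{j<n}2^{-j}\big(1-y_j^\top\theta_{v'_j}\big)\Big).
$$
Let $k$ be the first index with $y_k\ne\theta_{v'_k}$, or $k=n$ if there is none. Then $v'_j=v_j$ for $j\le k$. Exactly one target has $k=n$. It lies above the threshold, and its leaf is $\ell^*$. All other targets lie below the threshold. In both cases, the gap is at least $\kappa2^{-k-2}$.

\medskip\noindent\textbf{Step 3: The oracle design}\quad
Use the probes of $\ell^*$ with independent uniform signs. Put mass $1$ on those with each $y_v$ uniform on $\{e_1,\dots,e_m\}$, mass $1$ on those with $y_v=\theta_v$, and mass $1$ on the calibration arm. The resulting design $V$ is block diagonal, with last entry $1$ and blocks
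$$
\kappa^22^{-h(\ell^*,v)}\big(I/m+\theta_v\theta_v^\top\big).
$$
Let $u=u_V$ and $g_v=\kappa2^{-h(\ell^*,v)/2}u_v$. Then $\operatorname{Cov}(g_v)\preceq mI$ and $\operatorname{Var}(\theta_v^\top g_v)\le1$. Define
$$
Y=\max_v\|g_v\|,\qquad Y'=|u_{\mathrm{last}}|+\sum_{j<n}2^{-j}|\theta_{v_j}^\top g_{v_j}|.
$$
We have $\E Y'\le3$, and Lemma~\ref{lem:gauss}(i) gives $\E Y\le m+\sqrt{2m\log2^n}\le2m$.

A target with first deviation $k$ has $h(\ell^*,v'_j)\le j-k$ for $j\ge k$. Hence
$$
|x^\top u|\le Y'+\sum_{j\ge k}2^{-j}2^{(j-k)/2}Y\le Y'+2^{2-k}Y.
$$
A probe has $|x^\top u|\le2^{3n/2}Y\le Y/\kappa$, and the calibration arm has $|x^\top u|\le Y'$. Dividing by the gaps gives $|u|_{1/\Delta}\le(2^{n+2}Y'+16Y)/\kappa$, whose mean is at most $44m/\kappa$. Since $V$ has mass $3$,
$$
\gamma(\theta)\le\gamma_0:=6000\,m^2/\kappa^2.
$$
Every sufficiently large $\gamma_0$ arises from some $\kappa\le1/m$. This proves (a).

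\medskip\noindent\textbf{Step 4: A lightly measured node hides its bit}\quad
Draw $\theta$ uniformly from $\Theta$. We may assume that the algorithm makes exactly $T$ pulls. Let $X_t$ be the arm pulled at time $t$. Let $\cH_t$ be the history after $t$ pulls together with the algorithm's random seed, so that $\cH_t$ determines $X_{t+1}$. Put $\alpha=m/32$ and
$$
U_t=\Big\{v:\ \sum_{r\le t}\|X_{r,v}\|^2\le\alpha^2\Big\}.
$$
Write $\theta_{-v}$ for all blocks other than $\theta_v$. We claim that for every $v$ and $t$,
\begin{equation}\label{eq:hide}
\E\Big[\one\{v\in U_t\}\,\big|\E[\chi(\theta_v)\mid\cH_t,\theta_{-v}]\big|\Big]\le\xi:=De^\alpha/M\le Cm^{3/2}e^{-m/32}.
\end{equation}

Fix $\theta_{-v}$, and let $\E_0$ denote expectation when block $v$ of the parameter is zero. The likelihood ratio of the value $y\in\R^m$ against zero has the form $L_y=\exp(y^\top S-y^\top Qy/2)$. Here $S$ is a function of the history, and $Q=\sum_{r\le t}X_{r,v}X_{r,v}^\top$. The left side of \eqref{eq:hide}, conditioned on $\theta_{-v}$, equals
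$$
\frac1M\,\E_0\Big[\one\{\tr Q\le\alpha^2\}\,\Big|\sum_{y\in\cC}\chi(y)L_y\Big|\Big].
$$
The superlevel sets of $y\mapsto L_y$ are defined by quadratic inequalities. Integrating \eqref{eq:disc} over the levels gives $|\sum_{y\in\cC}\chi(y)L_y|\le D\max_{y\in\cC}L_y$.

We bound this maximum by the method of mixtures \citep[see][]{abbasi}. Let $\bar L$ be the average of $L_y$ over $y\sim\mathcal N(0,I/\alpha)$, so that $\E_0\bar L=1$. Completing the square gives
$$
\max_{y\in\R^m}L_ye^{-\alpha\|y\|^2/2}=\det(I+Q/\alpha)^{1/2}\,\bar L\le e^{\tr Q/(2\alpha)}\bar L.
$$
Codewords have norm $1$, so $\max_{y\in\cC}L_y\le e^\alpha\bar L$ whenever $\tr Q\le\alpha^2$. This proves \eqref{eq:hide}.

We use \eqref{eq:hide} in the following form.
\begin{quote}
$(*)$ Let $f\in[0,1]$ be a function of $\cH_t$ and of the bits $(b(\theta_v))_v$. Replacing the bits of all nodes in $U_t$ by independent fair bits changes $\E f$ by at most $2^n\xi$.
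\end{quote}
To see this, go through the nodes in a fixed order, and replace the bit of $v$ if $v\in U_t$. At that step, all other arguments of $f$ are functions of $\cH_t$, $\theta_{-v}$ and independent coins. By \eqref{eq:hide}, the step changes $\E f$ by at most $\xi$. There are fewer than $2^n$ steps. Note that $n2^n\xi\to0$ as $n\to\infty$.

\medskip\noindent\textbf{Step 5: A pull helps only a bounded number of levels}\quad
Define
$$
Z=\sum_{t=1}^T\ \sum_{j<n}\one\{v_j\in U_{t-1}\}\,\|X_{t,v_j}\|^2.
$$
Fix $t$ and put $\ell=\ell(X_t)$. Let $N\le n$ count the nodes of $U_{t-1}$ that are prefixes of both $\ell$ and $\ell^*$. The nodes of the true path that are not prefixes of $\ell$ have distinct positive values of $h(\ell,\cdot)$. By \eqref{eq:energy}, pull $t$ therefore contributes at most $\kappa^2(N+1)$ to $Z$.

Replace the bits of $U_{t-1}$ by fair bits, and list the prefixes of $\ell$ that lie in $U_{t-1}$ by increasing length. The $i$-th of them lies on the resulting path only if the bits of the previous $i-1$ agree with $\ell$. This has probability $2^{-(i-1)}$, so the mean of $N$ after replacement is at most $2$. Applying $(*)$ to $N/n$ gives $\E N\le2+n2^n\xi\le3$. Hence $\E Z\le4\kappa^2T$.

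\medskip\noindent\textbf{Step 6: Conclusion}\quad
Suppose that $T\le n\alpha^2/(64\kappa^2)$. Each node of the true path outside $U_T$ contributes more than $\alpha^2$ to $Z$. By Markov's inequality, the probability that there are at least $n/2$ such nodes is at most $1/8$.

If the output is a single target, let $\hat\ell$ be its leaf. Otherwise let $\hat\ell$ be a fixed leaf. Zero loss implies $\hat\ell=\ell^*$. Consider the event that $\hat\ell=\ell^*$ and more than $n/2$ prefixes of $\hat\ell$ lie in $U_T$. By $(*)$, its probability is at most $2^{-n/2}+2^n\xi\le1/8$.

These two events cover the event of zero loss. The expected loss under the uniform prior is therefore at least $3/4$. Since $n\ge\frac13\log_2d$, we have $n\alpha^2/(64\kappa^2)\ge c\gamma_0\log d$. This proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:costs}}\label{app:costs}

\begin{proof}
(i) For $p,q>0$, put $r=p^{1/3}+q^{1/3}$, $n_1=p^{1/3}r^2$ and $n_2=q^{1/3}r^2$. Then
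$$
n_1+n_2=r^3,\qquad\sqrt{p/n_1}+\sqrt{q/n_2}=1.
$$
Take $p>W(a)$ and $q>W(a')$. Choose designs $V_1$ and $V_2$ of mass $1$ whose respective objectives are at most $p$ and $q$, and let $V=n_1V_1+n_2V_2$. By Lemma~\ref{lem:gauss}(iii), $\E|u_V|_{a+a'}\le\E|u_V|_a+\E|u_V|_{a'}\le1$. Thus $W(a+a')\le r^3$. The same argument applies to $R$.

For the last claim, take $p>W(a)$ and $q>2R(a)\log(1/\delta)$, with $V_1$ and $V_2$ nearly optimal for $W(a)$ and $R(a)$. Then $\E|u_V|_a+\sigma_a(V)\sqrt{2\log(1/\delta)}\le1$, and Lemma~\ref{lem:gauss}(i) gives $\PP(|u_V|_a>1)\le\delta$.

(ii) Let $V$ have mass $n$ and satisfy $\PP(|u_V|_a>1)\le\delta\le1/8$. Considering one arm at a time gives $\sigma_a(V)\le1/\bar\Phi^{-1}(\delta/2)\le C/\sqrt{\log(1/\delta)}$. Lemma~\ref{lem:gauss}(ii) then gives $\E|u_V|_a\le1+\sigma_a(V)\le C$. Hence $R(a)\le Cn/\log(1/\delta)$ and $W(a)\le Cn$.

(iii) Choose coordinates in which $G=I$, so that $\|x_i\|^2\le d$ for all $i$. For every orthogonal projection $P$, the weights $\lambda_i$ of $G$ satisfy $\sum_i\lambda_i\|Px_i\|^2=\operatorname{rank}P$. We can therefore choose $d$ arms successively so that the $j$-th has squared distance at least $d-j+1$ from the span of its predecessors. Let $S$ be this set. Its Gram determinant is at least $d!\ge(d/e)^d$.

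Every design $V$ of mass $1$ has $\tr V\le d$, and hence $\det V\le1$. The covariance matrix of $(x_i^\top u_V)_{i\in S}$ thus has determinant at least $(d/e)^d$. Order these variables by repeatedly choosing one of largest conditional variance given those already chosen. The resulting conditional variances $p_1\ge\dots\ge p_d$ have product at least $(d/e)^d$. In particular $p_1\ge d/e$, which proves the bound on $R$.

The first $k$ variables, together with $0$, have pairwise $L^2$ distances at least $\sqrt{p_k}$. Lemma~\ref{lem:gauss}(iv) gives $(\E|u_V|_{\one_S})^2\ge cp_k\log(k+1)$ for every $k\le d$. Take the geometric mean over $k$. The geometric mean of $\log(k+1)$ is at least $c\log d$, because all but at most $\sqrt d$ of these terms are at least $\frac12\log d$ and the rest are at least $\log2$. This proves the bound on $W$.
\end{proof}

\end{document}
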